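\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\usepackage[round]{natbib}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\algrenewcommand\algorithmicrequire{\textbf{Precondition:}}
\algrenewcommand\algorithmicensure{\textbf{Postcondition:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{Smaller exponents for tensor rank over finite fields\\ at near-minimal rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give two algorithms that decide whether a concise tensor of shape $n_0\times\dots\times n_{D-1}$ over a finite field $\F$ has rank at most $R=n_*+e$, where $D\ge3$ is fixed, $n_*:=\max_d n_d$, and $e\ge1$. Yang's search algorithm takes time $|\F|^{\Theta(en_*)}$, and so do its later refinements when the two longest sides are comparable.
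Our first algorithm applies when $e\le n_*$. It is deterministic, uses polynomial space, and takes time $|\F|^{O(en_*/\Gamma)}$, where $\Gamma:=\max\{1,\min\{e^{1/3},(\log_{|\F|}(n_*/e))^{1/2}\}\}$. Over every fixed field, its exponent is therefore $o(en_*)$ whenever $e\to\infty$ and $e=o(n_*)$.
Our second algorithm is randomized with one-sided error, uses exponential space, and takes time $2^{O(en_*)}|\F|^{O(n_*^{3/2})}$, so that the base of the term $en_*$ no longer depends on the field.
\end{abstract}

\section{Introduction}
A \textit{rank-$R$ canonical polyadic decomposition (CPD)} of a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ is an expression
\[T=\sum_{0\le r<R}a_{0,r}\otimes\dots\otimes a_{D-1,r},\qquad a_{d,r}\in\F^{n_d},\]
and $\rk(T)$ is the least $R$ for which one exists. Rank measures the number of multiplications needed to evaluate a bilinear map, such as a product of matrices or of polynomials \citep{bcs}. Computing it over a finite field is NP-hard \citep{hastad}, so we ask how small the exponent in the running time can be.

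Throughout, $\F$ is a finite field with $q$ elements and $D\ge3$ is fixed. We assume that $T$ is nonzero and \textit{concise}, meaning that its slices along each axis are linearly independent, and that $n:=n_0\ge n_1\ge\dots\ge n_{D-1}$. Axis-reduction brings any nonzero tensor to this form in polynomial time without changing its rank \citep{yang24}, and all of our bounds refer to the reduced shape. A concise tensor has rank at least $n$. We write the rank threshold as $R=n+e$ and call $e$ the \textit{excess}.

\citet{yang24} finds a CPD of rank $\le R$, or shows that there is none, in polynomial space and time
\[O^*\left(q^{\,e\sum_d n_d+n}\right).\]
\citet{yang25} lowers the exponent to $e\sum_{d\ge1}n_d+\min\{R,\sum_{d\ge2}n_d\}$, and has a variant for $D=3$ that changes it by $O(R)$. The lowered exponent is also the one stated in the recent computational study \citep{yang26}. When $n_1=\Omega(n)$ and $1\le e\le n$, all of these exponents are $\Theta(en)$. They come from listing $e$ summands of the CPD in full, as does the earlier search for bilinear algorithms of \citet{bdez}.

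Algebraic methods depend less on the field, but their bounds do not benefit from a small excess. Over large enough fields, the algorithm of \citet{bsv} is polynomial in $\log q$ and doubly exponential in a power of $R$. The point-counting method of \citet{harvey}, applied to the equations that define a CPD, leads to randomized time $2^{O(Rn)}q^{O(1)}$; see Lemma \ref{solver}.

We show that the order of growth of the exponent $en$ can be lowered while keeping both guaranteed correctness and polynomial space.

\begin{theorem}
\label{small}
Let $T$ be concise, let $1\le e\le n$, and set
\[\Gamma:=\max\left\{1,\ \min\left\{e^{1/3},\ \sqrt{\log_q(n/e)}\right\}\right\}.\]
A deterministic algorithm finds a CPD of $T$ of rank $\le n+e$, or correctly reports that none exists, in time $q^{O(en/\Gamma)}$ and polynomial space.
\end{theorem}

For example, for an $n\times n\times n$ tensor over $\F_2$ and $R=n+\lceil\sqrt n\rceil$, the running time falls from $2^{\Theta(n^{3/2})}$ to $2^{O(n^{3/2}/\sqrt{\log n})}$. The gain $\Gamma$ shrinks as the field grows, so for large fields we use a different algorithm.

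\begin{theorem}
\label{large}
Let $T$ be concise and let $e\ge1$. There is a randomized algorithm that runs in time $2^{O(en)}q^{O(n^{3/2})}$ and finds a CPD of $T$ of rank $\le n+e$ with probability at least $1/2$ if one exists. It never returns an incorrect CPD. It uses exponential space.
\end{theorem}

For example, for an $n\times n\times n$ tensor with $e=\Theta(n^{3/4})$ and $\log q=\Theta(n^{1/4})$, the bounds from enumeration and from point counting are both $2^{\Theta(n^2)}$, whereas Theorem \ref{large} gives $2^{O(n^{7/4})}$. The new content of this theorem is the range $e=o(n)$; for $e=\Omega(n)$ it already follows from Harvey's method.

Together, the theorems give randomized time $q^{o(en)}$ whenever $e/\sqrt n\to\infty$ and $\max\{q,n/e\}\to\infty$. In that range they improve the exponent of \citet{yang24} by an unbounded factor for every shape, and that of \citet{yang25} whenever $n_1=\Omega(n)$. We obtain no improvement when $q$ is bounded and $e=\Omega(n)$. Our results are asymptotic, and we have not optimized the constants.

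\subsection{Notation}
\begin{itemize}
\item Constants in $O(\cdot)$ depend only on $D$, and $O^*$ also hides factors polynomial in the input size. The field is given as $\F_p[z]$ modulo an irreducible polynomial.

\item We set $m:=D-1$. From now on $d$ ranges over $1,\dots,m$, and
\[B_d:=\F^{n_d},\qquad \cT:=\bigotimes_d B_d,\qquad \cT_d:=\bigotimes_{d'\ne d}B_{d'}.\]
A tensor is \textit{pure} if its rank is at most 1.

\item We regard $x\in B\otimes C$ as a matrix with column space $\col(x)\subseteq B$ and row space $\row(x)\subseteq C$. Its contractions with functionals $\beta\in B^*$ and $\gamma\in C^*$ are $\beta x\in C$ and $x\gamma\in B$.

\item For subspaces $K\subseteq B$ and $N\subseteq C$, the image of $x$ in $(B/K)\otimes(C/N)$ is denoted $x\bmod(K,N)$.

\item When an axis $d$ is specified, we identify $\cT$ with $B_d\otimes\cT_d$ and write $\col_d(x)$ and $\row_d(x)$. Every $x\in\cT$ lies in $\bigotimes_d\col_d(x)$. In particular, $x$ is pure if and only if each of these $m$ matrices has rank at most 1.

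\item Applying a linear map $\psi_d$ on axis $d$ gives $\psi_d\times_d x$. For a tuple $\psi=(\psi_d)_d$ we write $\psi(x):=(\bigotimes_d\psi_d)x$.
\end{itemize}

\section{Slice spaces}
\label{slices}
Let $V\subseteq\cT$ be the span of the axis-0 slices of $T$, so $\dim V=n$. It is standard that $\rk(T)\le R$ if and only if $V$ lies in the span of at most $R$ pure tensors \citep[Proposition 14.45]{bcs}. Given such tensors, expanding the slices in terms of them produces the CPD.

Let $V_0$ be the span of the pure elements of $V$. For the analysis of both algorithms, suppose that $\rk(T)\le n+e$, and fix the following objects:
\begin{itemize}
\item a space $U\supseteq V$ of dimension at most $n+e$ that is spanned by pure tensors;
\item pure tensors $M_r\in U$, indexed by a disjoint union $I\cup J$, that form a basis of $U/V_0$, and such that those indexed by $I$ form a basis of $U/V$;
\item factorizations $M_r=\bigotimes_d b_{d,r}=b_{d,r}\otimes w_{d,r}$, where $w_{d,r}:=\bigotimes_{d'\ne d}b_{d',r}$.
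\end{itemize}
Then $|I|\le e$ and $|J|=n-\dim V_0$. For $r\in J$ we write
\[M_r=v_r+y_r,\qquad v_r\in V,\quad y_r\in\spn\{M_j:j\in I\}.\]
The $v_r$ form a basis of $V/V_0$. Both algorithms will produce a solution of the same form, though not necessarily this one.

\begin{lemma}
\label{finish}
Let $Y$ be a list of at most $e$ pure tensors. Suppose that $v'_r\in V$ and $y'_r\in\spn Y$ for $r\in J$, that the $v'_r$ form a basis of $V/V_0$, and that each $v'_r+y'_r$ is pure. Then a pure basis of $V_0$, the list $Y$, and the tensors $v'_r+y'_r$ are at most $n+e$ pure tensors that span $V+\spn Y$.
\end{lemma}
\begin{proof}
There are at most $\dim V_0+e+|J|=n+e$ of them. They lie in $V+\spn Y$, and their span contains $V_0$, $Y$, and every $v'_r$.
\end{proof}

\begin{lemma}
\label{fiber}
For each $d$ and each $w\in\cT_d$, at most $e$ indices $r$ have $w_{d,r}=w$.
\end{lemma}
\begin{proof}
Otherwise, since $\dim U/V\le e$, a nontrivial combination of the corresponding $M_r$ lies in $V$. It is pure, so it lies in $V_0$. This contradicts the independence of the $M_r$ modulo $V_0$.
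\end{proof}

We also need three general facts. The first is standard. The other two are versions for arbitrary finite fields of an argument of \citet{flanders}; a similar iteration appears in \citep{hs}.

\begin{lemma}
\label{sparse}
If a polynomial $f$ of degree at most $k$ is nonzero at some $a\in\F^\nu$, then it is nonzero at a point with at most $k$ nonzero coordinates.
\end{lemma}
\begin{proof}
On $t\in\{0,1\}^\nu$, the function $f(a_1t_1,\dots,a_\nu t_\nu)$ agrees with a nonzero multilinear polynomial of degree at most $k$. Evaluate it at the indicator vector of one of its monomials of least degree.
\end{proof}

\begin{lemma}
\label{pencil}
Let $x_0,x\in B\otimes C$ satisfy $\rk(x_0)=\mu$ and $\rk(x+tx_0)\le\mu$ for all $t\in\F$. Then $x\bmod(\col(x_0),\row(x_0))$ has rank at most $\mu/q$.
\end{lemma}
\begin{proof}
Choose bases in which $x_0$ is the identity $I_\mu$ padded with zeros. The rank $\rho$ in question is the rank of the lower right block of $x$. Pick an invertible $\rho\times\rho$ submatrix $A_{22}$ of this block. Then $x+tx_0$ has a submatrix
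\[\begin{bmatrix}A_{11}+tI_\mu&A_{12}\\A_{21}&A_{22}\end{bmatrix}\]
of rank $\rho+\rk(A+tI_\mu)$, where $A:=A_{11}-A_{12}A_{22}^{-1}A_{21}$. Hence $\dim\ker(A+tI_\mu)\ge\rho$ for all $t\in\F$. These $q$ kernels are independent subspaces of $\F^\mu$, so $q\rho\le\mu$.
\end{proof}

\begin{lemma}
\label{cover}
Let $X\subseteq B\otimes C$ be a subspace whose elements have rank at most $\mu$, where $\mu\ge1$. There are at most $1+\log_q\mu$ elements $x_i\in X$, and subspaces $K\subseteq\sum_i\col(x_i)$ and $N\subseteq\sum_i\row(x_i)$ of dimension at most $2\mu$, such that $X\subseteq K\otimes C+B\otimes N$.
\end{lemma}
\begin{proof}
Start with $K=0$ and $N=0$. While $X\bmod(K,N)$ is nonzero, choose $x_i\in X$ whose image has the largest rank $\mu_i$. Add $\mu_i$ vectors of $\col(x_i)$ to $K$ and $\mu_i$ vectors of $\row(x_i)$ to $N$, lifting bases of the column and row spaces of the image. Lemma \ref{pencil} gives $\mu_{i+1}\le\mu_i/q$, and both bounds follow.
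\end{proof}

\section{Small fields}
\subsection{Motivation and Definitions}
Guessing all the $M_j$ with $j\in I$ costs $\Theta(en)$ field elements. We will instead guess about $e/\lambda$ tensors, for a parameter $\lambda$, together with the linear relations among a small set of the $M_r$. This information need not determine the $M_j$. It does determine a linear system for their missing parts, and we will show that every solution of this system extends to all the remaining summands.

Consider a set $S$ with $I\subseteq S\subseteq I\cup J$, and a list $G$ of tensors in $\spn\{M_r:r\in S\}$, each of which is pure or lies in $V$. We call the members of $G$ \textit{hints}. Set
\[E_d:=\spn\{b_{d,r}:r\in S\},\qquad K_d:=\sum_{x\in G}\col_d(x)\subseteq E_d.\]
A \textit{deformation} is a tuple $\phi$ of linear maps $\phi_d:E_d\to B_d$ such that $\phi_d$ fixes $K_d$ pointwise. The deformations form an affine space, which contains the tuple of inclusions $\id$. A deformation is \textit{admissible} if $\phi(v_r)\in V$ for all $r\in S\cap J$. We call $(S,G)$ a \textit{core} if the following hold:
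\begin{enumerate}[(C1)]
\item For each $r\in S\cap J$, the map $\phi\mapsto\phi(v_r)$ is affine.
\item For each $r\in J\setminus S$, there is an affine map $\phi\mapsto v_r(\phi)\in\cT$ with $v_r(\id)=v_r$ such that, for every admissible $\phi$, we have $v_r(\phi)\in V$ and the tensor $v_r(\phi)+\phi(y_r)$ is pure.
\end{enumerate}

\subsection{Existence of small cores}
In general $\phi(x)$ has degree $m$ in $\phi$. The following lemma removes the nonlinear terms.

\begin{lemma}
\label{affine}
For each $d$, let $\psi_d:B_d\to B_d$ be a linear map that fixes a subspace $K'_d$ pointwise. If $x\in\cT$ satisfies $(\psi_d-\id)\times_d x\in B_d\otimes\bigotimes_{d'\ne d}K'_{d'}$ for every $d$, then
\[\psi(x)=x+\sum_d(\psi_d-\id)\times_d x.\]
\end{lemma}
\begin{proof}
Expand $\bigotimes_d\big(\id+(\psi_d-\id)\big)$. Every term with two or more factors of the form $\psi_d-\id$ annihilates $x$.
\end{proof}

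Next we measure how much one hint can reveal about axis $d$. For $u\in\F^J$, write
\[v_u:=\sum_ru_rv_r,\qquad y_u:=\sum_ru_ry_r,\qquad W_u:=\spn\{w_{d,r}:r\in\supp u\}.\]
Given subspaces $K\subseteq B_d$ and $N\subseteq\cT_d$, call $u$ \textit{$N$-free} if the $w_{d,r}$ with $r\in\supp u$ are linearly independent modulo $N$. Define
\[\mu_d(K,N):=\max_{u\ N\text{-free}}\rk\big(y_u\bmod(K,N+W_u)\big).\]
Enlarging $K$ cannot increase this quantity.

\begin{lemma}
\label{reveal}
The maximum $\mu:=\mu_d(K,N)$ is attained by some $u$ with $|\supp u|\le\mu$. For such $u$, let $K'\supseteq K$ and $N'\supseteq N+W_u$ be the preimages of the column and row spaces of $y_u\bmod(K,N+W_u)$. Then $\dim N'\le\dim N+2\mu$ and $\mu_d(K',N')\le\mu/q$.
\end{lemma}
\begin{proof}
Let $u^*$ be a maximizer. As $u$ ranges over the vectors supported in $\supp u^*$, some $\mu\times\mu$ minor of $y_u\bmod(K,N+W_{u^*})$ is a polynomial of degree at most $\mu$ that is nonzero at $u^*$. By Lemma \ref{sparse} it is nonzero at some $u$ with $|\supp u|\le\mu$. This $u$ is $N$-free and has $W_u\subseteq W_{u^*}$, so it is also a maximizer. The bound on $\dim N'$ follows.

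Now let $u'$ be $N'$-free. Since $W_u\subseteq N'$, the supports of $u$ and $u'$ are disjoint, and $u'+tu$ is $N$-free for every $t\in\F$. Let $x_0$ and $x$ be the images of $y_u$ and $y_{u'}$ modulo $(K,N+W_u+W_{u'})$. The definition of $\mu$ gives $\rk(x+tx_0)\le\mu$ for all $t$. Also $W_{u'}\cap N'=0$, so $N'/(N+W_u)$ embeds in $\cT_d/(N+W_u+W_{u'})$, and $x_0$ still has rank $\mu$. By Lemma \ref{pencil}, the rank of $y_{u'}\bmod(K',N'+W_{u'})$ is at most $\mu/q$.
\end{proof}

\begin{lemma}
\label{core}
For every integer $\lambda\ge1$ there is a core $(S,G)$ with
\[|S|\le s:=10me\,q^{5\lambda^2},\qquad |G|\le g:=m\left(6e/\lambda+4\lambda+2+\log_qs\right).\]
\end{lemma}
\begin{proof}
We start with $S=I$ and no hints, and enlarge both in four steps. The spaces $K_d$ always refer to the current list $G$. Let $L_d:=\spn\{b_{d,j}:j\in I\}$, so that $\dim L_d\le e$ and every $y_r$ lies in $\bigotimes_dL_d$.

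\medskip\noindent\textit{Step 1: hints that reveal many dimensions.}
While some axis has $\mu:=\mu_d(K_d,0)\ge\lambda$, take $u$ from Lemma \ref{reveal}, add $v_u$ to $G$, and add $\supp u$ to $S$.

If $\gamma\in\cT_d^*$ vanishes on $W_u$, then $v_u\gamma=-y_u\gamma$, and this vector lies in $\col_d(v_u)\cap L_d$. Such vectors span $\mu$ dimensions modulo the old $K_d$. Hence the round lowers $\sum_d\dim L_d/(L_d\cap K_d)$ by at least $\mu$. This sum starts at no more than $me$, so Step 1 adds at most $me/\lambda$ hints and at most $me$ indices.

\medskip\noindent\textit{Step 2: a normal form for the other summands.}
Treat each axis $d$ in turn, starting from $(K,N):=(K_d,0)$. While $\mu_d(K,N)>0$, take $u,K',N'$ from Lemma \ref{reveal} and replace $(K,N)$ by $(K',N')$. In the same round, add $\supp u$ to $S$, and add to $G$ both $v_u$ and all $M_r$ with $r\in\supp u$. Then $y_u\in\spn G\subseteq\bigotimes_{d'}K_{d'}$, so the inclusions $K\subseteq K_d$ and $N\subseteq\bigotimes_{d'\ne d}K_{d'}$ are preserved.

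The values of $\mu_d(K,N)$ start below $\lambda$ and shrink by a factor of at least $q$ in each round, so their sum is at most $2\lambda$. Each axis thus adds at most $4\lambda$ hints and $2\lambda$ indices. Let $N_d$ be the last value of $N$ for axis $d$, and let $K_d^\circ$ be the value of $K_d$ once all axes have been treated. Then
\begin{equation}
\label{N}
\dim N_d\le4\lambda,\qquad N_d\subseteq\bigotimes_{d'\ne d}K^\circ_{d'},\qquad \mu_d(K_d^\circ,N_d)=0.
\end{equation}
Choose $\Xi_d\subseteq L_d$ with $K_d^\circ+L_d=K_d^\circ\oplus\Xi_d$.

Call $r\in J$ \textit{regular} if $w_{d,r}\notin N_d$ for every $d$. For regular $r$, the $r$-th unit vector is $N_d$-free, so \eqref{N} shows that $y_r$ vanishes modulo $(K_d^\circ,N_d+\F w_{d,r})$. Since $y_r\in(K_d^\circ\oplus\Xi_d)\otimes\cT_d$, its component in $\Xi_d\otimes\cT_d$ has the form $\xi_{d,r}\otimes w_{d,r}-t_{d,r}$, with $\xi_{d,r}\in\Xi_d$ and $t_{d,r}\in\Xi_d\otimes N_d$. Setting $c_{d,r}:=b_{d,r}-\xi_{d,r}$ gives
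\begin{equation}
\label{form}
v_r\equiv c_{d,r}\otimes w_{d,r}+t_{d,r}\pmod{K_d^\circ\otimes\cT_d}.
\end{equation}
If $c_{d,r}\in K_d^\circ\oplus\Xi_d$, let $z_{d,r}$ be its component in $\Xi_d$; otherwise let $z_{d,r}:=0$. The \textit{signature} of $r$ is
\[(t_{d,r},z_{d,r})_d\in\bigoplus_d\big((\Xi_d\otimes N_d)\oplus\Xi_d\big).\]
This space has dimension at most $me(4\lambda+1)\le5me\lambda$.

\medskip\noindent\textit{Step 3: spanning the signatures.}
Start with $P:=\emptyset$. Build a \textit{batch} $Q$, starting from $Q:=\emptyset$, by repeatedly adding a regular index $r$ such that
\begin{itemize}
\item the signature of $r$ is outside the span of the signatures of $P\cup Q$, and
\item $w_{d,r}\notin N_d+\spn\{w_{d,r'}:r'\in Q\}$ for every $d$.
\end{itemize}
Close the batch when $|Q|=\lambda^2$ or when no such $r$ exists. Then add $Q$ to $P$ and to $S$, and add the single hint $\sum_{r\in Q}v_r$. Continue with new batches until one closes with fewer than $\lambda^2$ elements. The signatures of $P$ are independent, so $|P|\le5me\lambda$ and there are at most $5me/\lambda+1$ batches.

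For $r\in Q$ and any $d$, there is a functional $\gamma$ that equals 1 on $w_{d,r}$ and vanishes on $N_d$ and on the other $w_{d,r'}$ of the batch. By \eqref{form}, contracting the hint with $\gamma$ gives $c_{d,r}$ modulo $K_d^\circ$. Therefore
\begin{equation}
\label{pinned}
c_{d,r}\in K_d\quad\text{and}\quad z_{d,r}\in K_d\qquad\text{for all }r\in P\text{ and all }d.
\end{equation}

Let $Q$ be the last batch. Add to $S$ every $r\in J$ such that $w_{d,r}\in N_d+\spn\{w_{d,r'}:r'\in Q\}$ for some $d$. Each of these $m$ spaces has dimension at most $4\lambda+\lambda^2\le5\lambda^2$, so by Lemma \ref{fiber} this adds at most $me\,q^{5\lambda^2}$ indices. Since the last batch could not be extended, every $r\in J\setminus S$ is now regular and has its signature in the span of the signatures of $P$.

\medskip\noindent\textit{Step 4: linearization.}
Let $X:=\spn\{v_r:r\in S\cap J\}$. Along each axis, the elements of $X$ have rank at most $|S|$. For each $d$, apply Lemma \ref{cover} and add the resulting elements of $X$ to $G$. This adds at most $m(1+\log_qs)$ hints, provided $|S|\le s$, and ensures
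\begin{equation}
\label{X}
X\subseteq K_d\otimes\cT_d+B_d\otimes\bigotimes_{d'\ne d}K_{d'}\qquad\text{for all }d.
\end{equation}
Indeed $|S|\le e+me+2m\lambda+5me\lambda+me\,q^{5\lambda^2}\le s$. Adding up the hints of the four steps gives $|G|\le g$.

\medskip\noindent\textit{Verification.}
Let $\phi$ be a deformation for the final pair $(S,G)$, and extend each $\phi_d$ arbitrarily to $B_d$. By \eqref{X} and Lemma \ref{affine}, every $x\in X$ satisfies $\phi(x)=x+\sum_d(\phi_d-\id)\times_dx$. The right side does not depend on the extensions, because $x\in\bigotimes_dE_d$. This proves (C1).

For regular $r$, define
\[\Delta_r(\phi):=\sum_d(\phi_d-\id)\times_dt_{d,r}.\]
This is affine in $\phi$, vanishes at $\id$, and is linear in the signature of $r$. Suppose that each $\psi_d:B_d\to B_d$ is a linear map that agrees with $\phi_d$ on $K_d^\circ\oplus\Xi_d$ and fixes $c_{d,r}$. Then \eqref{form} gives
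\[(\psi_d-\id)\times_dv_r=(\phi_d-\id)\times_dt_{d,r}\in B_d\otimes N_d.\]
By \eqref{N} and Lemma \ref{affine}, applied with $K'_d=K_d^\circ$,
\begin{equation}
\label{move}
\psi(v_r)=v_r+\Delta_r(\phi).
\end{equation}

Now assume that $\phi$ is admissible. For $r\in P$, \eqref{pinned} shows that we may take $\psi$ to be the extension of $\phi$. Hence $\Delta_r(\phi)=\phi(v_r)-v_r\in V$.

Finally let $r\in J\setminus S$. Its signature is a combination of the signatures of $P$, so $\Delta_r(\phi)\in V$, and $z_{d,r}\in K_d$ for all $d$. The maps $\psi_d$ exist for this $r$ as well. If $c_{d,r}\notin K_d^\circ\oplus\Xi_d$, we are free to prescribe $\psi_d(c_{d,r})=c_{d,r}$. Otherwise $c_{d,r}\in K_d^\circ+z_{d,r}\subseteq K_d$, and $\phi_d$ already fixes it. Set $v_r(\phi):=v_r+\Delta_r(\phi)$, which lies in $V$. Since $\psi_d$ and $\phi_d$ agree on $L_d$, equation \eqref{move} gives
\[v_r(\phi)+\phi(y_r)=\psi(v_r)+\psi(y_r)=\psi(M_r),\]
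which is pure. This proves (C2).
\end{proof}

\subsection{Algorithm}
The algorithm does not carry out the construction in Lemma \ref{core}. It enumerates all possible \textit{descriptions} of a core with $|S|\le s$ and $|G|\le g$. After numbering the indices of $S$ with those of $I$ first, a description consists of:
\begin{itemize}
\item the numbers $|I|$, $|S|$, $|G|$, and $\dim E_d$;
\item the hints, each given by its factors or by its coordinates in a basis of $V$; from these we compute the reduced echelon basis of each $K_d$;
\item for $r\in S$, the coordinates of $b_{d,r}$ in some basis of $E_d$ that extends this basis of $K_d$;
\item for $r\in S\cap J$, the coefficients $p_{r,j}$ in $y_r=\sum_{j\in I}p_{r,j}M_j$.
\end{itemize}
The additional basis vectors of $E_d$ are not part of the description. A deformation is specified by their images, so we identify the deformations with $\F^\nu$ for some $\nu\le msn$. For any $\phi\in\F^\nu$, the description lets us compute
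\[\phi(M_r)=\bigotimes_d\phi_d(b_{d,r})\quad(r\in S),\qquad \phi(v_r)=\phi(M_r)-\sum_{j\in I}p_{r,j}\phi(M_j)\quad(r\in S\cap J).\]
Algorithm \ref{alg} solves for the admissible deformations and tests a small subset of them. It skips any description whose dimensions are inconsistent.

\begin{algorithm}
\caption{Search for a CPD of rank $\le n+e$ by enumerating cores}
\label{alg}
\begin{algorithmic}[1]
\Require{$T$ concise with slice space $V$; integers $e,\lambda\ge1$}
\Ensure{returns a CPD of rank $\le n+e$ if there is one, and null otherwise}
\Function{core\_search}{$T,e,\lambda$}
\For{each description with $|I|\le e$, $|S|\le s$, $|G|\le g$}
\State for $r\in S\cap J$, let $A_r$ be the affine map equal to $\phi\mapsto\phi(v_r)$ at $0$ and the unit vectors of $\F^\nu$
\State $\mathcal{A}\gets\{\phi\in\F^\nu: A_r(\phi)\in V\text{ for all }r\in S\cap J\}$ \Comment{a linear system}
\If{$\mathcal{A}\ne\emptyset$}
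\State compute an affine bijection $\alpha:\F^{\nu'}\to\mathcal{A}$
\For{each $a\in\F^{\nu'}$ with at most $n$ nonzero coordinates}
\State $\phi\gets\alpha(a)$
\State $U'\gets V+\spn\{\phi(M_j):j\in I\}$
\If{$U'$ has a basis of pure tensors} \Comment{scan $U'$ greedily}
\State \Return the CPD obtained from this basis
\EndIf
\EndFor
\EndIf
\EndFor
\State \Return \textbf{null}
\EndFunction
\end{algorithmic}
\end{algorithm}

Every returned CPD is valid, since $U'\supseteq V$ and $\dim U'\le n+e$. Conversely, suppose $\rk(T)\le n+e$, and consider a description of the core from Lemma \ref{core}. By (C1), $\mathcal{A}$ is exactly the set of admissible deformations, and it contains $\id$. For $r\in S\cap J$ put $v_r(\phi):=\phi(v_r)$. Since $\phi(v_r)+\phi(y_r)=\phi(M_r)$ is pure, the conclusion of (C2) now holds for every $r\in J$.

The determinant of the vectors $v_r(\alpha(a))$, $r\in J$, in a basis of $V/V_0$ is a polynomial in $a$ of degree at most $n$. It is nonzero at $\alpha^{-1}(\id)$. By Lemma \ref{sparse}, it is nonzero at some $a$ that the algorithm tries. For the corresponding $\phi$, apply Lemma \ref{finish} with $Y=(\phi(M_j))_{j\in I}$, $v'_r=v_r(\phi)$, and $y'_r=\phi(y_r)$. It shows that $U'$ is spanned by pure tensors, so the algorithm returns a CPD.

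\subsection{Complexity}
Assume $1\le e\le n$. If $\Gamma<4$, the algorithm of \citet{yang24} already meets the bound of Theorem \ref{small}. Otherwise we run Algorithm \ref{alg} with $\lambda:=\lfloor\Gamma/4\rfloor$, which satisfies
\begin{equation}
\label{lambda}
\lambda\ge\Gamma/8,\qquad\lambda^3\le e,\qquad q^{11\lambda^2}\le n/e.
\end{equation}

A hint takes one bit and at most $mn$ field elements. Up to a polynomial factor, the number of descriptions is therefore at most $q^{g(mn+1)+ms^2+se}$. For each description, the number of vectors $a$ is at most
\[q^n\sum_{i\le n}\binom{msn}{i}\le(3msq)^n.\]
Scanning $U'$ takes time $O^*(q^{2n})$, and all other steps take polynomial time. Since $\log_qs=5\lambda^2+O(\log 2e)$, the exponent of $q$ in the total running time is
\[O\left(\frac{en}{\lambda}+n\lambda^2+n\log 2e+e^2q^{10\lambda^2}\right).\]
By \eqref{lambda}, we have $\lambda^2\le e/\lambda$ and $\log2e=O(e^{2/3})=O(e/\lambda)$, as well as $e^2q^{10\lambda^2}\le en/q^{\lambda^2}\le en/\lambda$. The exponent is thus $O(en/\lambda)=O(en/\Gamma)$.

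The bounds \eqref{lambda} also give $s=O(n)$ and $g=O(n)$. The algorithm holds only one description, one linear system, and one partial basis at a time, so it uses polynomial space. This proves Theorem \ref{small}.

\section{Large fields}
\subsection{Motivation and Definitions}
The equations that define a CPD have $\Theta(Rn)$ unknowns. To bring this down to $O(en)$, we want to recover each $M_r$ with $r\in J$, or an equally good substitute, as a linear function of $y_r$. We call a subspace $\Lambda\subseteq\cT$ a \textit{trap} for a pure tensor $M$ if $M\in\Lambda$ and at least one of the following holds:
\begin{itemize}
\item $\Lambda\cap V=0$;
\item every element of $\Lambda$ is pure.
\end{itemize}
We find traps by guessing functionals that annihilate $M$, as in the kernel attack on MinRank \citep{gc}. The next lemma shows that $O(\sqrt n)$ functionals suffice for every $V$, provided they are used on both sides.

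\begin{lemma}
\label{twosided}
Let $X\subseteq B\otimes C$ have dimension at most $n$, and let $k:=4\lceil8\sqrt n\rceil$. Choose $\beta_1,\dots,\beta_k\in B^*$ and $\gamma_1,\dots,\gamma_k\in C^*$ independently and uniformly. With probability at least $1/2$, no nonzero $x\in X$ satisfies $\beta_ix=0$ and $x\gamma_i=0$ for all $i$.
\end{lemma}
\begin{proof}
Suppose $X\ne0$, and let $\mu$ be the largest of all the numbers $\dim\beta X$ and $\dim X\gamma$. The maps $x\mapsto\beta x$ form a subspace of $X^*\otimes C$ whose elements have rank at most $\mu$. By Lemma \ref{cover}, there are $X'\subseteq X$ of codimension at most $2\mu$ and $N\subseteq C$ of dimension at most $2\mu$ such that $\beta X'\subseteq N$ for every $\beta$. Thus $X'\subseteq B\otimes N$. An element of $X'$ is determined by its contractions with $\dim N$ fixed functionals $\gamma$, so $\dim X\le2\mu+2\mu^2\le4\mu^2$.

By symmetry, assume $\dim\beta_0X=\mu$. For every $\beta$ we have $\dim\beta X+\dim(\beta+\beta_0)X\ge\mu$. A uniform $\beta$ therefore satisfies $\dim\beta X\ge\mu/2\ge\frac14\sqrt{\dim X}$ with probability at least $1/2$. In that event, replacing $X$ by its subspace annihilated by the pair $(\beta,\gamma)$ lowers $\sqrt{\dim X}$ by at least $1/8$. Applying this to the successive subspaces, the expected number of pairs needed to reach the zero space is at most $2\lceil8\sqrt n\rceil=k/2$. Markov's inequality finishes the proof.
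\end{proof}

\begin{lemma}
\label{trap}
There is a randomized polynomial-time procedure that takes a subspace $V\subseteq\cT$ of dimension at most $n$ and outputs a subspace $\Lambda$. For each fixed nonzero pure $M$, the output is a trap for $M$ with probability $q^{-O(\sqrt n)}$.
\end{lemma}
\begin{proof}
We use induction on the number $m$ of factors. If $m=1$, output $B_1$. Otherwise, choose $k$ random pairs $\beta_i\in B_1^*$ and $\gamma_i\in\cT_1^*$, with $k$ as in Lemma \ref{twosided}, and let
\[\Lambda_0:=\{x\in\cT:\beta_ix=0\text{ and }x\gamma_i=0\text{ for all }i\}.\]
If $\Lambda_0\cap V=0$, output $\Lambda_0$. If not, take a nonzero $v\in\Lambda_0\cap V$ and do one of the following, each with probability $1/2$:
\begin{itemize}
\item Choose a uniform $\widetilde w\in\row_1(v)$ and output $B_1\otimes\widetilde w$.
\item Choose a uniform nonzero $\widetilde b\in\col_1(v)$. Run the procedure on $\{x\in\cT_1:\widetilde b\otimes x\in V\}$ to get $\Lambda'$, and output $\widetilde b\otimes\Lambda'$.
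\end{itemize}

Write $M=b\otimes w$. With probability $q^{-2k}$, all $\beta_i$ vanish on $b$ and all $\gamma_i$ vanish on $w$, so that $M\in\Lambda_0$. Conditioned on this, they are independent uniform functionals on $B_1/\F b$ and $\cT_1/\F w$. Apply Lemma \ref{twosided} to $V\bmod(\F b,\F w)$. With conditional probability at least $1/2$, it gives
\[\Lambda_0\cap V\subseteq b\otimes\cT_1+B_1\otimes w.\]
Suppose this holds. If $\Lambda_0\cap V=0$, then $\Lambda_0$ is a trap. Otherwise $v=b\otimes w'+b'\otimes w$ has rank at most 2. If $w'\in\F w$ then $w\in\row_1(v)$, and if $w'\notin\F w$ then $b\in\col_1(v)$. So with probability at least $1/(2q^2)$, the procedure chooses $\widetilde w=w$ or $\widetilde b=b$. In the first case the output contains $M$ and consists of pure tensors. In the second case it is a trap for $M$ whenever $\Lambda'$ is a trap for $w$. There are at most $m$ levels of recursion, which gives the stated probability.
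\end{proof}

\subsection{Solving polynomial systems}
The next lemma is a form of the deformation recurrence of \citet[Theorem 4.1]{harvey}. We include the short proof. We write $[X^w]$ for extraction of the coefficient of the monomial $X^w$. In this subsection, implied constants depend on the fixed degree $\delta\ge1$.

\begin{lemma}
\label{coefficient}
Let $F$ be a form of degree $\delta$ in $X_1,\dots,X_\nu$ with coefficients in $\Z[z]$. Any coefficient of $F^\kappa$ can be computed in time $2^{O(\nu)}$ times a polynomial in $\kappa$ and the size of $F$.
\end{lemma}
\begin{proof}
Let $H:=\sum_iX_i^\delta$ and $\theta_i:=X_i\,\partial/\partial X_i$. To compute $[X^{w'}]F^\kappa$, set $X^w:=X^{w'}X_1^{\nu\delta}$. For a form $f$ of degree $\nu\delta$ and $0\le j\le\kappa$, define
\[\ell_j(f):=[X^w]\,fF^jH^{\kappa-j}.\]
We want $\ell_\kappa(X_1^{\nu\delta})$. The values of $\ell_0$ on monomials are multinomial coefficients or zero.

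Each monomial of degree $\nu\delta$ can be written as $hX_i^\delta$ for some $i$ and some monomial $h$. Applying the identity $[X^w]\theta_i=w_i[X^w]$ to $hF^jH^{\kappa-j+1}$ gives, for $1\le j\le\kappa$,
\[\delta(\kappa-j+1)\,\ell_j(hX_i^\delta)=\ell_{j-1}\big(w_ihF-(\theta_ih)F-jh\,\theta_iF\big).\]
So we can tabulate $\ell_0,\dots,\ell_\kappa$ on the at most $2^{\nu\delta+\nu}$ monomials of degree $\nu\delta$. All divisions are exact. Each entry is a coefficient of some $F^jH^{\kappa-j}$, so its degree in $z$ and its bit length are polynomially bounded.
\end{proof}

We combine this with the isolation method of \citet{vv}. Reducing the solvability of a polynomial system to a sum over $\F^\nu$ in this way is standard; see, e.g., \citep{dell}.

\begin{lemma}
\label{solver}
Let $f_1,\dots,f_L\in\F[x_1,\dots,x_\nu]$ have degree at most $\delta$, and let $f_0$ have degree at most $\delta\nu$. Suppose that
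\[Z:=\{x\in\F^\nu:f_1(x)=\dots=f_L(x)=0,\ f_0(x)\ne0\}\]
is nonempty. Then a point of $Z$ can be found with probability at least $1/2$ in time $2^{O(\nu)}(q(L+1))^{O(1)}$.
\end{lemma}
\begin{proof}
Replace $f_1,\dots,f_L$ by $\nu+1$ random linear combinations of them. By a union bound over $\F^\nu$, their common zeros are unchanged with probability at least $1/2$. Next choose $k\in\{1,\dots,\nu+1\}$ uniformly, and add $k$ uniformly random affine equations. For one value of $k$, the number $\eta:=|Z|q^{-k}$ lies in $(\frac1{2q},\frac12]$. For this value, pairwise independence shows that exactly one point $x^*\in Z$ satisfies the affine equations with probability at least $\eta-\eta^2\ge\frac1{4q}$.

Let $h_1,\dots,h_l$ be the resulting equations, where $l\le2\nu+2$. If all these events occur, then for every polynomial $f$,
\[\sum_{x\in\F^\nu}f(x)f_0(x)\prod_{j\le l}\big(1-h_j(x)^{q-1}\big)=f(x^*)f_0(x^*).\]
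The sums for $f=1,x_1,\dots,x_\nu$ determine $x^*$. After expanding, it suffices to compute the $2^{O(\nu)}$ sums
\[\sum_{x\in\F^\nu}x^\alpha\prod_{j\in A}h_j(x)^{q-1},\qquad|\alpha|\le\delta\nu+1,\quad A\subseteq\{1,\dots,l\}.\]
The sum of $a^i$ over $a\in\F$ is $-1$ if $i$ is a positive multiple of $q-1$, and is 0 otherwise. So each displayed sum equals $(-1)^\nu$ times the sum of the coefficients of its summand at the monomials $x^{(q-1)u}$ with $u\in\Z_{\ge1}^\nu$. Only vectors with $|u|=O(\nu)$ contribute, and there are $2^{O(\nu)}$ of them.

It remains to compute one coefficient of $\prod_{j\in A}h_j^{q-1}$ for nonempty $A$. Lift each $h_j$ to coefficients in $\Z[z]$, and homogenize it to a form $\widetilde h_j$ of degree $\delta$ using one more variable. With new variables $\tau_j$, put $F:=\sum_{j\in A}\tau_j\widetilde h_j$ and $\kappa:=|A|(q-1)$. The coefficient of $\prod_{j\in A}\tau_j^{q-1}$ in $F^\kappa$ is
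\[\frac{\kappa!}{((q-1)!)^{|A|}}\prod_{j\in A}\widetilde h_j^{\,q-1}.\]
Since $F$ has degree $\delta+1$ and $O(\nu)$ variables, Lemma \ref{coefficient} computes the required coefficient of this expression within the time bound. We divide by the multinomial coefficient in $\Z[z]$, and only then reduce to $\F$.

Repeating the whole procedure $8q(\nu+1)$ times, and checking each candidate point, raises the success probability to at least $1/2$.
\end{proof}

\subsection{Algorithm}
First scan $V$ to find a pure basis of $V_0$; this also determines $|J|$. Fix a linear map $\pi:\cT\to\F^{|J|}$ whose restriction to $V$ has kernel $V_0$. One \textit{trial} proceeds as follows:
\begin{enumerate}
\item For each $r\in J$, independently obtain a subspace $\Lambda_r$ from Lemma \ref{trap}. Compute a linear map $\sigma_r:\cT\to\Lambda_r$ such that $\sigma_r(y)-y\in V$ for every $y\in\Lambda_r+V$.

\item Introduce unknowns for the factors of $e$ pure tensors $Y_1,\dots,Y_e$, and for scalars $p_{r,j}$ with $r\in J$ and $1\le j\le e$. Set
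\[y'_r:=\sum_jp_{r,j}Y_j,\qquad v'_r:=\sigma_r(y'_r)-y'_r.\]

\item Use Lemma \ref{solver} to look for values of the unknowns such that
\[v'_r\in V\ \text{ and }\ \sigma_r(y'_r)\text{ is pure for all }r\in J,\qquad f_0:=\det\big(\pi(v'_r)\big)_{r\in J}\ne0.\]
Purity is expressed by the vanishing of all $2\times2$ minors along each axis.

\item If such values are found, return the CPD given by Lemma \ref{finish}.
\end{enumerate}

Lemma \ref{finish} shows that any returned CPD is correct. Now suppose $\rk(T)\le n+e$, and suppose that each $\Lambda_r$ is a trap for $M_r$. Take the $Y_j$ to be the $M_j$ with $j\in I$, padded with zeros, and choose the $p_{r,j}$ so that $y'_r=y_r$. Since $y_r=M_r-v_r\in\Lambda_r+V$, we have $v'_r\in V$ and
\[v'_r-v_r=\sigma_r(y_r)-M_r\in\Lambda_r\cap V\subseteq V_0.\]
Hence $\pi(v'_r)=\pi(v_r)$, and $f_0\ne0$. The tensor $\sigma_r(y_r)$ is pure, because either it equals $M_r$ or all of $\Lambda_r$ is pure. So the system in step 3 has a solution.

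\subsection{Complexity}
The system has at most $\nu:=Den$ unknowns, and we pad it to exactly that many. It has polynomially many equations, each of degree at most $2D$. The polynomial $f_0$ has degree at most $Dn\le\nu$, so it has $2^{O(\nu)}$ monomials. It can be expanded in time $O^*(2^{O(\nu)})$ by Laplace expansion with stored minors. By Lemma \ref{solver}, one trial takes time $2^{O(en)}q^{O(1)}$.

Since $|J|\le n$, Lemma \ref{trap} shows that all the $\Lambda_r$ are traps with probability $q^{-O(n^{3/2})}$. In that event the trial succeeds with probability at least $1/2$. Thus $q^{O(n^{3/2})}$ independent trials suffice, and this factor also covers the initial scan of $V$. This proves Theorem \ref{large}.

\section{Conclusion and Next Steps}
For concise tensors with a fixed number of axes, we have lowered the running time $q^{\Theta(en)}$ of \citet{yang24} in two ways. For $1\le e\le n$, time $q^{O(en/\Gamma)}$ is achievable deterministically and in polynomial space. With randomness and exponential space, time $2^{O(en)}q^{O(n^{3/2})}$ is achievable for every $e\ge1$.

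The square root in $\Gamma$ comes from Step 3 of Lemma \ref{core}. The signatures can span $\Theta(e\lambda)$ dimensions, so each hint has to account for $\lambda^2$ summands, and this leaves up to $q^{O(\lambda^2)}e$ exceptional summands in the core. It would be interesting to know whether $\sqrt{\log_q(n/e)}$ can be replaced by $\log_q(n/e)$.

We also do not know whether the exponent can be made $o(en)$ over a fixed field when $e=\Theta(n)$, or whether Theorem \ref{large} has a version in polynomial space. Finally, our arguments use complements of subspaces throughout, so they do not directly apply to border CPDs over $\F[x]/(x^H)$.

\end{document}
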